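\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\dd}{\,{\rm d}}

\title{\LARGE\bf Sharp transient bounds for a double-ended queue with catastrophes
and general repairs, and for Markov return probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a double-ended queue that works at time 0, is put out of service by Poisson
catastrophes, and has i.i.d.\ repair times with an arbitrary law. Let $p(t)$ be the
probability that it is working at time $t$. We prove that
$$
 0\le p(s+t)-p(s)p(t)\le\varphi(\max\{p(s),p(t)\}),
$$
where $\varphi(z)=-z\log z$ for $z\ge 1/e$ and $\varphi(z)=1/e$ otherwise. This gives the
exact range of $(p(s),p(t),p(s+t))$ as the two instants and the repair law vary. We then
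inspect the system at times $h,2h,\ldots$. If $p(h)\ge 0.7$, the number of inspections
preceding the first one that finds it working is stochastically at least Poisson with mean
$-\log p(h)$. Both upper and Poisson bounds are attained by constant repair times. They
extend to all standard $p$-functions, and so give sharp dimension-free necessary conditions
for a stochastic matrix to be embeddable in a continuous-time Markov chain.
\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------
The transient law of a system subject to total catastrophes can often be written in terms
of the law of the undisturbed system (see, for instance, Economou and Fakinos 2003). If each
catastrophe is followed by a repair, one also needs the probability $p(t)$ that the system
is working at time $t$, called its availability. Repairs were considered by Krishna Kumar
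et al.\ (2007) for the $M/M/1$ queue, and by Di Crescenzo et al.\ (2012) for the
double-ended queue and its jump-diffusion approximation. The latter model was extended to
time-dependent rates in Di Crescenzo et al.\ (2018).
\par
In Di Crescenzo et al.\ (2012) the repair times are exponential, so that $p(t)$ is explicit
and decreasing. For other repair laws it may oscillate. In this paper we ask which transient
behaviours remain possible when nothing is assumed about the repair law.
\par
The question is not confined to queues. The availability is a standard $p$-function in the
sense of Kingman (1964, 1972), and so is each diagonal transition probability of a standard
Markov chain. Conversely, every standard $p$-function is a limit of availabilities. The
classical constraints on such functions are Kingman's inequalities. The one of second
order reads
\begin{equation}
 0\le p(s+t)-p(s)p(t)\le 1-\max\{p(s),p(t)\}.
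 \label{eq:kingman}
\end{equation}
Its upper bound, like those of higher order, says only that the probability of finding the
system out of service at several given instants is nonnegative.
\par
The search for stronger constraints goes back to Blackwell and Freedman (1968) and Davidson
(1968), and is known as the Markov oscillation problem; see Griffeath (1973) and Kingman
(2006) for accounts. Davidson's example, which in our terms has constant repair times,
led to the conjecture
\begin{equation}
 p(s+t)\le e^{\,p(s)-1}.
 \label{eq:davidson}
\end{equation}
Kingman (2004) credits Dai with a proof of Davidson's conjecture and looks for general
methods for inequalities of this kind. Dai and Renshaw (2000) treat the problem in discrete
time. We have not seen Dai's proof and do not use it, and no novelty is claimed for
(\ref{eq:davidson}).
\par
We obtain two results which, to our knowledge, are new. The first is the sharp form of
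(\ref{eq:kingman}), in which $1-z$ is replaced by
\begin{equation}
 \varphi(z)=\begin{cases} 1/e, & 0<z\le 1/e,\\ -z\log z, & 1/e\le z\le 1.\end{cases}
 \label{eq:phi}
\end{equation}
It determines all the possible joint laws of the working status at two instants, and
(\ref{eq:davidson}) is what remains of it after $p(t)$ is eliminated. The second result
gives the sharp form of the upper inequalities of every order, for equally spaced instants
$h,2h,\ldots,nh$ and under the restriction $p(h)\ge0.7$. The probability of being out of
service at all these instants is then at least the probability that a Poisson variable with
mean $-\log p(h)$ is $n$ or more.
\par
The paper is organized as follows. Section 2 describes the model and collects three
comparison tools. Section 3 deals with the system at two instants, and Section 4 with
periodic inspections. In Section 5 the results are carried over to regenerative phenomena
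and to the embedding problem for Markov chains. Finally, in Section 6 we compare the bounds
and state what is left open.

%--------------------------------------------------------------------
\section{Model with catastrophes and general repairs}
%--------------------------------------------------------------------
Let $\{N(t);\,t\ge0\}$ take values in $\{F\}\cup\mathbb Z$, with $N(0)=0$. While it is
working, the system makes steps $+1$ at rate $\lambda$ and steps $-1$ at rate $\mu$, and it
is sent to the failure state $F$ at rate $\nu>0$. It stays in $F$ for a repair time and then
restarts from 0. The repair times are independent copies of a random variable $R$ with
values in $[0,\infty]$, and are independent of everything else. Paths are
right-continuous. We set
$$
 M({\rm d}x)=\nu\,P\{R\in{\rm d}x\},\qquad r(a)=\nu\,P\{R>a\},
$$
and integrals with respect to $M$ extend over $[0,\infty]$.
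\par
Let $\mathcal W=\{t\ge0:N(t)\ne F\}$ and $p(t)=P\{t\in\mathcal W\}$. Thus $p(t)=0$ for
$-\infty\le t<0$, and $p(t)\ge e^{-\nu t}$ for $t\ge0$. The failure probability is
$q(t)=1-p(t)$. We write $(g*k)(t)=\int_0^t g(a)k(t-a)\dd a$ for $t\ge0$, and $(g*k)(t)=0$
for $-\infty\le t<0$.

%--------------------------------------------------------------------
\subsection{Transient distribution and relation with the availability}
%--------------------------------------------------------------------
Failures occur at time $t$ with intensity $\nu p(t)$. Conditioning on the one whose repair
is in progress, we have
\begin{equation}
 p(t)+(r*p)(t)=1,\qquad t\ge0.
 \label{eq:volterra}
\end{equation}
Since $(r*p)(t)=\int M({\rm d}x)\int_{t-x}^t p(a)\dd a$, the function $p$ is Lipschitz on
$[0,\infty)$, and almost everywhere
\begin{equation}
 p'(t)=\int[p(t-x)-p(t)]\,M({\rm d}x).
 \label{eq:delay}
\end{equation}
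If $S_n$ is the sum of the first $n$ repair times, counting the completed repairs gives
\begin{equation}
 p(t)=e^{-\nu t}+\sum_{n\ge1}E\Big[e^{-\nu(t-S_n)}\,\frac{\nu^n(t-S_n)^n}{n!}\,
 {\bf 1}_{\{S_n<t\}}\Big],\qquad t\ge0.
 \label{eq:series}
\end{equation}
\par
The repair law affects the distribution of $N(t)$ only through $p$. Indeed, by
(\ref{eq:delay}) repairs end with intensity $p'+\nu p$. Let $\widetilde P_n(t)$ be the state
probabilities of the queue without catastrophes. Conditioning on the last restart, as in
Di Crescenzo et al.\ (2012), we obtain for $n\in\mathbb Z$
$$
 P\{N(t)=n\}=e^{-\nu t}\widetilde P_n(t)
 +\int_0^t[p'(\tau)+\nu p(\tau)]\,e^{-\nu(t-\tau)}\widetilde P_n(t-\tau)\dd\tau .
$$
The jump-diffusion approximation replaces the random walk by a Wiener process and leaves
$\mathcal W$ unchanged. Hence all our results on $\mathcal W$ apply to it as well.
\par
For $\sigma\ge0$ let $B_\sigma$ be the residual repair time at $\sigma$, so that
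$P\{B_\sigma=0\}=p(\sigma)$. For $-\infty\le\sigma<0$ we put $B_\sigma=-\sigma$. The set
$\mathcal W$ starts afresh at its first point in $[\sigma,\infty)$, and therefore
\begin{equation}
 p(\sigma+a)=E[p(a-B_\sigma)],\qquad a\ge0,\quad -\infty\le\sigma<\infty.
 \label{eq:restart}
\end{equation}

%--------------------------------------------------------------------
\subsection{Comparison tools}
%--------------------------------------------------------------------
Let $\mathcal Z$ be the class of locally Lipschitz functions on $\mathbb R$ that vanish on
$(-\infty,0]$, with value 0 at $-\infty$. For $Z\in\mathcal Z$ and almost all $t>0$ we define
\begin{equation}
 \mathcal LZ(t)=Z'(t)+\int[Z(t)-Z(t-x)]\,M({\rm d}x)=Z'(t)+(r*Z')(t).
 \label{eq:L}
\end{equation}

\begin{proposition}\label{prop:inverse}
If $Z\in\mathcal Z$, then $Z=(\mathcal LZ)*p$. If $g$ is measurable and locally bounded,
then $g*p\in\mathcal Z$ and $\mathcal L(g*p)=g$ almost everywhere.
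\end{proposition}
\begin{proof}
By (\ref{eq:volterra}), $(\mathcal LZ)*p=Z'*(p+r*p)=Z'*1=Z$. Conversely, $Z=g*p$ belongs to
$\mathcal Z$ because $p$ is bounded and Lipschitz on $[0,\infty)$. Eq.\ (\ref{eq:volterra})
gives $Z+r*Z=g*1$, and it remains to differentiate.
\end{proof}

The next statement is a version of the domination principle of potential theory.

\begin{proposition}\label{prop:domination}
Let $g$ be measurable and locally bounded, and let $g*p\ge0$ on $[0,t]$. Then
$$
 \int_0^x g(a)\,p(t-a)\dd a\ge0\qquad\hbox{for all }x\in[0,\infty].
$$
\end{proposition}
\begin{proof}
For $x\ge t$ the integral is $(g*p)(t)$. For $x<t$ and $0\le a\le x$,
Eq.\ (\ref{eq:restart}) gives $p(t-a)=E[p(x-a-B_{t-x})]$. The integral is then
$E[(g*p)(x-B_{t-x})]$, which is nonnegative.
\end{proof}

The last tool is the usual convexity (relative entropy) argument for renewal equations.

\begin{proposition}\label{prop:concave}
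Let $\psi$ be concave and continuously differentiable on $(0,1]$, with $\psi(1)=0$, and let
$\psi^\circ(z)=\psi(z)-z\psi'(z)$. Then
$$
 \int_0^t r(a)\,\psi^\circ(p(a))\,p(t-a)\dd a\le\psi(p(t)),\qquad t\ge0.
$$
\end{proposition}
\begin{proof}
Let $Z(t)=\psi(p(t))$ for $t\ge0$ and $Z(t)=0$ otherwise, so that $Z\in\mathcal Z$. By
(\ref{eq:delay}),
$$
 \mathcal LZ(t)=\int\Big\{\psi(p(t))+\psi'(p(t))\,[p(t-x)-p(t)]-Z(t-x)\Big\}\,M({\rm d}x).
$$
For $x\le t$ the integrand is nonnegative by concavity, and for $x>t$ it equals
$\psi^\circ(p(t))$. Thus $\mathcal LZ\ge r\,\psi^\circ(p)$, and the result follows from
Proposition \ref{prop:inverse}.
\end{proof}

The function (\ref{eq:phi}) satisfies these assumptions, with
$\varphi^\circ(z)=\max\{z,1/e\}$. Setting $\widehat p(t)=\max\{p(t),1/e\}$ for $t\ge0$, we
thus have
\begin{equation}
 [(r\,\widehat p)*p](t)\le\varphi(p(t))\le 1/e,\qquad t\ge0.
 \label{eq:entropy}
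\end{equation}

%--------------------------------------------------------------------
\section{The system at two instants}
%--------------------------------------------------------------------
For $s,t\ge0$ let
$$
 f(s,t)=P\{s\notin\mathcal W,\ s+t\in\mathcal W\}=p(s+t)-p(s)p(t).
$$
Suppose that the repair in progress at $s$ has length $x$ and ends at $s+a$. It then began
at $s-x+a$, with $0<a\le x$. Hence
\begin{equation}
 f(s,t)=\int M({\rm d}x)\int_0^x p(s-x+a)\,p(t-a)\dd a .
 \label{eq:cover}
\end{equation}
If $p(s-x+a)$ could be replaced by $\widehat p(a)$, this would be the left-hand side of
(\ref{eq:entropy}). The replacement is not valid pointwise, since $p$ may oscillate.
Hereafter we show that it is valid after convolution with $p$.

%--------------------------------------------------------------------
\subsection{A bound for the shifted availability}
%--------------------------------------------------------------------
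Let $w=p*p$, and let $\overline w(t)=\sup_{y\le t}w(y)$ be its running maximum. Both
functions belong to $\mathcal Z$.

\begin{theorem}\label{th:shift}
For all $t\ge0$ and $-\infty\le\sigma<\infty$ we have
\begin{equation}
 \int_0^t p(\sigma+a)\,p(t-a)\dd a\ \le\ \overline w(t)\ \le\ (\widehat p*p)(t).
 \label{eq:shift}
\end{equation}
\end{theorem}
\begin{proof}
By (\ref{eq:restart}) the integral equals $E[w(t-B_\sigma)]$, which gives the first
inequality. For the second one, by Proposition \ref{prop:inverse} it is enough to show that
$\mathcal L\overline w\le\widehat p$ almost everywhere. Fix $t>0$ at which $w$ and
$\overline w$ are differentiable and $\mathcal Lw(t)=p(t)$.
\par
If $\overline w(t)=w(t)$, then $\overline w-w$ has a minimum at $t$, so that
$\overline w\,'(t)=w'(t)$. Since $\overline w\ge w$, Eq.\ (\ref{eq:L}) gives
$\mathcal L\overline w(t)\le\mathcal Lw(t)=p(t)$.
\par
If $\overline w(t)>w(t)$, then $\overline w\,'(t)=0$, and $\overline w(t)=w(y)$ for some
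$0\le y<t$. As $\overline w$ is nondecreasing,
\begin{equation}
 \mathcal L\overline w(t)\le\int[w(y)-\overline w(y-x)]\,M({\rm d}x).
 \label{eq:flat}
\end{equation}
For $x\le y$ we split the integral defining $w(y)$ at $x$, and apply the first inequality in
(\ref{eq:shift}) to the second part:
\begin{align*}
 w(y)&=\int_0^x p(a)p(y-a)\dd a+\int_0^{y-x}p(x+a)\,p(y-x-a)\dd a\\
 &\le\int_0^x p(a)p(y-a)\dd a+\overline w(y-x).
\end{align*}
For $x>y$ the resulting bound holds with equality. Substituting in (\ref{eq:flat}) and
recalling (\ref{eq:entropy}), we obtain
$$
 \mathcal L\overline w(t)\le\int_0^y r(a)\,p(a)\,p(y-a)\dd a\le 1/e .
$$
In both cases $\mathcal L\overline w(t)\le\widehat p(t)$.
\end{proof}

%--------------------------------------------------------------------
\subsection{Exact range of the two-time law}
%--------------------------------------------------------------------
We can now prove the first main result.

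\begin{theorem}\label{th:two}
For every $\nu>0$, every repair law and all $s,t\ge0$,
\begin{equation}
 0\le p(s+t)-p(s)p(t)\le\varphi(\max\{p(s),p(t)\}).
 \label{eq:main}
\end{equation}
Conversely, let $\nu>0$, $a,b\in(0,1)$ and $ab\le c\le ab+\varphi(\max\{a,b\})$. Then there
exist $s,t>0$ and a constant repair time such that $p(s)=a$, $p(t)=b$ and $p(s+t)=c$.
\end{theorem}
\begin{proof}
The lower bound holds because $f(s,t)$ is a probability. Fix $x\in[0,\infty]$ and let
$g(a)=\widehat p(a)-p(s-x+a)$. Theorem \ref{th:shift}, with $\sigma=s-x$, shows that
$g*p\ge0$. Proposition \ref{prop:domination} then gives
$$
 \int_0^x p(s-x+a)\,p(t-a)\dd a\le\int_0^x\widehat p(a)\,p(t-a)\dd a .
$$
Integrating with respect to $M({\rm d}x)$, and using (\ref{eq:cover}) and
(\ref{eq:entropy}), we get
$$
 f(s,t)\le[(r\,\widehat p)*p](t)\le\varphi(p(t)).
$$
Since $f(s,t)=f(t,s)$, we also have $f(s,t)\le\varphi(p(s))$. This proves (\ref{eq:main}).
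\par
For the converse, take $s=-\nu^{-1}\log a$, $t=-\nu^{-1}\log b$ and $R\equiv s+t-\ell/\nu$,
where $0\le\ell\le\min\{1,\nu s,\nu t\}$. Then $R\ge\max\{s,t\}$, so that (\ref{eq:series})
yields
$$
 p(s)=a,\qquad p(t)=b,\qquad p(s+t)=ab+\ell e^{-\ell}.
$$
As $\ell$ varies, $\ell e^{-\ell}$ takes every value in $[0,\varphi(\max\{a,b\})]$.
\end{proof}

The joint law of the events $\{s\in\mathcal W\}$ and $\{s+t\in\mathcal W\}$ is determined by
$p(s)$, $p(t)$ and $p(s+t)$. Thus every such law that arises from some repair distribution
and some pair of instants, with $p(s),p(t)<1$, also arises from constant repair times.
\par
For $a\in(0,1]$ the maximum of $ab+\varphi(b)$ over $b\in(0,1]$ is $e^{a-1}$, attained at
$b=e^{a-1}$. Hence (\ref{eq:main}) implies (\ref{eq:davidson}). We shall use this in the form
\begin{equation}
 p(y)\ge1+\log p(h),\qquad 0\le y\le h.
 \label{eq:floor}
\end{equation}

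%--------------------------------------------------------------------
\subsection{Mean}
%--------------------------------------------------------------------
Theorem \ref{th:two} also controls the truncated mean
$m_N(t)=E[N(t)\,{\bf 1}_{\{N(t)\ne F\}}]$.

\begin{proposition}
If $\lambda\ne\mu$, then for every repair law and all $s,t\ge0$,
$$
 0\le\frac{m_N(s+t)-p(s)\,m_N(t)-e^{-\nu t}\,m_N(s)}{\lambda-\mu}
 \le\varphi(p(s))\,\frac{1-e^{-\nu t}}{\nu}.
$$
\end{proposition}
\begin{proof}
For $a\le t$, the probability of working without catastrophes throughout $[t-a,t]$ is
$e^{-\nu a}p(t-a)$. The walk has drift $\lambda-\mu$, and so
$m_N(t)=(\lambda-\mu)\int_0^te^{-\nu a}p(t-a)\dd a$. The ratio in the statement is therefore
$\int_0^te^{-\nu a}f(s,t-a)\dd a$, and (\ref{eq:main}) applies.
\end{proof}

The same bound holds for the jump-diffusion process, with $\lambda-\mu$ replaced by the
drift of the Wiener process.

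%--------------------------------------------------------------------
\section{Periodic inspections}
%--------------------------------------------------------------------
Let us now fix $h>0$ and inspect the system at times $h,2h,\ldots$. Let
$$
 D=\inf\{k\ge0:\ (k+1)h\in\mathcal W\}
$$
be the number of inspections that precede the first successful one, with
$\inf\emptyset=\infty$. For $n\ge0$ and $z\in(0,1]$ we set
$$
 \xi_n(z)=1-z\sum_{j=0}^{n-1}\frac{(-\log z)^j}{j!},
$$
the probability that a Poisson variable with mean $-\log z$ is at least $n$. Theorem
\ref{th:two}, with $s=t=h$, says that $P\{D\ge2\}\ge\xi_2(p(h))$ whenever $p(h)\ge1/e$. The
second main result extends this to all orders.

\begin{theorem}\label{th:all}
If $p(h)\ge0.7$, then for every $\nu>0$ and every repair law
\begin{equation}
 P\{D\ge n\}\ge\xi_n(p(h)),\qquad n=1,2,\ldots.
 \label{eq:all}
\end{equation}
If $R\equiv h$, equality holds for all $n$.
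\end{theorem}
\begin{proof}
We shall only use that $p(h)>0.69$. By (\ref{eq:floor}), $m:=\min_{[0,h]}p>0.62$. In
particular $1-m\le m^2$, and $\widehat p=p$ on $[0,h]$. Theorem \ref{th:shift} then gives
$\overline w\le w$ on $[0,h]$, so that $w$ is nondecreasing on $(-\infty,h]$.
\par
{\em Step 1: comparison functions.} On $[0,\infty)$ define $Q_0=1$ and $Q_{n+1}=(rQ_n)*p$.
By (\ref{eq:volterra}), $Q_1=q$. For $n\ge1$ we have $\xi_n(1)=0$ and
$\xi_n'(z)=-(-\log z)^{n-1}/(n-1)!$. Thus $\xi_n$ is convex and
$\xi_n(z)-z\xi_n'(z)=\xi_{n-1}(z)$. Proposition \ref{prop:concave}, with $\psi=-\xi_n$, gives
$\xi_n(p)\le[r\,\xi_{n-1}(p)]*p$. By induction,
\begin{equation}
 Q_n(t)\ge\xi_n(p(t)),\qquad t\ge0,\quad n\ge0.
 \label{eq:Qpoisson}
\end{equation}
On $[0,h]$ we have $Q_1\le1-m\le m^2Q_0$, and so, again by induction,
\begin{equation}
 Q_n\le m^2Q_{n-1}\quad\hbox{on }[0,h],\qquad n\ge1.
 \label{eq:Qratio}
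\end{equation}
Let $Z_n=Q_n*p$. For $n\ge1$ the function $Z_n=(rQ_{n-1})*w$ is nondecreasing on
$(-\infty,h]$, because $w$ is. Hence, by (\ref{eq:L}) and Proposition \ref{prop:inverse},
\begin{equation}
 Z_n'\le\mathcal LZ_n=Q_n\quad\hbox{almost everywhere on }[0,h],\qquad n\ge1.
 \label{eq:Zslope}
\end{equation}
\par
{\em Step 2: avoidance probabilities.} For $-\infty\le a<\infty$ let $A_0(a)=1$ and
$$
 A_n(a)=P\{a+jh\notin\mathcal W\ \hbox{ for }j=0,\ldots,n-1\},\qquad n\ge1.
$$
Then $P\{D\ge n\}=A_n(h)$. For $a<0$ and $n\ge1$ we have $A_n(a)=A_{n-1}(a+h)$. As in
(\ref{eq:restart}),
\begin{equation}
 A_n(\sigma+a)=E[A_n(a-B_\sigma)],\qquad a\ge0,\quad-\infty\le\sigma<\infty.
 \label{eq:Arestart}
\end{equation}
Conditioning on the repair in progress at time $t\ge0$, which has length $x$ and began at
$t-a$, we also obtain
\begin{equation}
 A_{n+1}(t)=\int M({\rm d}x)\int_0^xA_n(h-x+a)\,p(t-a)\dd a .
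 \label{eq:Acover}
\end{equation}
We prove the following two statements for all $n\ge0$:
\begin{itemize}
\item[$({\rm a}_n)$] $A_n\ge Q_n$ on $[0,h]$;
\item[$({\rm b}_n)$] $\displaystyle\int_0^yA_n(\sigma+a)\,p(y-a)\dd a\ge Z_n(y)$ for all
$y\in[0,h]$ and $-\infty\le\sigma<\infty$.
\end{itemize}
Statements $({\rm a}_0)$ and $({\rm b}_0)$ are trivial. Moreover $({\rm b}_n)$ implies
$({\rm a}_{n+1})$. To see this, apply Proposition \ref{prop:domination} to
$g(a)=A_n(h-x+a)-Q_n(a)$ for each $x$, and then use (\ref{eq:Acover}).
\par
{\em Step 3: shifts.} It remains to deduce $({\rm b}_n)$, for $n\ge1$, from
$({\rm a}_n)$, $({\rm a}_{n-1})$ and $({\rm b}_{n-1})$. By (\ref{eq:Arestart}) it is enough
to consider $\sigma=-d$ with $d\in[0,\infty]$.
\par
If $d\ge y$, then $A_n(a-d)=A_{n-1}(h-d+a)$ for $0\le a<y$. By $({\rm b}_{n-1})$ and
(\ref{eq:Qratio}), the integral in $({\rm b}_n)$ is at least $Z_{n-1}(y)\ge Z_n(y)$.
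\par
If $d<y$, we split the integral at $d$. By $({\rm a}_n)$, the part over $[d,y]$ is at least
$Z_n(y-d)$. For $0\le a<d$ put $b=y-d+a$, so that $b\in[0,h]$. Keeping only the event
$\{B_{h-y}=0\}$ in (\ref{eq:Arestart}), and using $({\rm a}_{n-1})$, we get
$$
 A_n(a-d)=A_{n-1}(h-y+b)\ge p(h-y)\,A_{n-1}(b)\ge m\,Q_{n-1}(b).
$$
Since also $p(y-a)\ge m$, by (\ref{eq:Qratio}) and (\ref{eq:Zslope}) the part over $[0,d)$ is
at least
$$
 m^2\int_{y-d}^yQ_{n-1}(b)\dd b\ge\int_{y-d}^yQ_n(b)\dd b\ge Z_n(y)-Z_n(y-d).
$$
Adding the two parts gives $({\rm b}_n)$. The induction is complete, and (\ref{eq:all})
follows from $({\rm a}_n)$ and (\ref{eq:Qpoisson}).
\par
{\em Step 4: equality.} Let $R\equiv h$, and let $\Gamma_j$ be the working time accumulated
before the $j$th failure, with $\Gamma_0=0$. The $j$th repair occupies the interval
$[\Gamma_j+(j-1)h,\,\Gamma_j+jh)$. If $\Gamma_k\le h<\Gamma_{k+1}$, then $jh$ lies in the
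$j$th repair for $1\le j\le k$, whereas $(k+1)h$ lies in the following working period, so
that $D=k$. Thus $D$ is Poisson with mean $\nu h=-\log p(h)$.
\end{proof}

By (\ref{eq:volterra}) we have $q(h)\le\nu E[R]$. Hence the assumption of Theorem
\ref{th:all} holds for every $h$ when $\nu E[R]\le0.3$.

%--------------------------------------------------------------------
\section{Regenerative phenomena and Markov chains}
%--------------------------------------------------------------------
A regenerative phenomenon is a random set $\mathcal W\subset[0,\infty)$ containing 0 such
that, for some function $p$ and all $0=t_0<t_1<\cdots<t_n$,
$$
 P\{t_1,\ldots,t_n\in\mathcal W\}=\prod_{j=1}^np(t_j-t_{j-1}).
$$
The $p$-function $p$ is called standard if $p(t)\to1$ as $t\downarrow0$, and in this case it
is positive and continuous (Kingman 1972). The derivative at 0 may be infinite, so that
instantaneous states are included. We define $D$ as in Section 4.

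\begin{theorem}\label{th:regenerative}
Inequality (\ref{eq:main}) holds for every standard $p$-function. Inequality (\ref{eq:all})
holds for every standard $p$-function with $p(h)\ge0.7$.
\end{theorem}
\begin{proof}
We use the classical approximation by Poisson-sampled skeletons. For $\delta>0$ let $K$ be
the least $k\ge1$ with $k\delta\in\mathcal W$, possibly infinite. Consider the model of
Section 2 with $\nu=1/\delta$, and with $R$ the sum of $K-1$ independent exponential
variables of mean $\delta$. Its working status is the discrete-time renewal process
$\{k:k\delta\in\mathcal W\}$, run by an independent Poisson process $J_\delta(t)$ of rate
$1/\delta$. Its availability is thus $p_\delta(t)=E[p(\delta J_\delta(t))]$, which tends to
$p(t)$ as $\delta\downarrow0$.
\par
Inequality (\ref{eq:main}) passes to the limit. So does (\ref{eq:all}), because
$P\{D\ge n\}$ is a fixed polynomial in $p(h),\ldots,p(nh)$ by inclusion and exclusion, and
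$p_\delta(h)>0.69$ for small $\delta$.
\end{proof}

A stochastic matrix $\mathbf P=(P_{ij})$ on a countable set is called embeddable if it is the
transition matrix at time 1 of a standard continuous-time Markov chain (see Kingman 1962 for
the finite case).

\begin{theorem}\label{th:embedding}
Let $\mathbf P$ be embeddable. For every state $i$,
\begin{equation}
 \sum_{j\ne i}P_{ij}P_{ji}\le\varphi(P_{ii})\le 1/e .
 \label{eq:embedding}
\end{equation}
If $P_{ii}\ge0.7$, the first return time $T_i$ of the discrete-time chain with matrix
$\mathbf P$, started at $i$, satisfies
\begin{equation}
 P\{T_i>n\}\ge\xi_n(P_{ii}),\qquad n=1,2,\ldots.
 \label{eq:return}
\end{equation}
Even among finite matrices, $\varphi$ cannot be replaced by a continuous function that is
smaller at some point of $(0,1)$, nor $\xi_n$ by one that is larger at some point of
$(0.7,1)$.
\end{theorem}
\begin{proof}
The function $p(t)=P_{ii}(t)$ is a standard $p$-function. The sum in (\ref{eq:embedding}) is
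$p(2)-p(1)^2$, and $T_i=D+1$ for $h=1$. Both inequalities thus follow from Theorem
\ref{th:regenerative}.
\par
For the last claim, take the extremal models of Theorems \ref{th:two} and \ref{th:all}, with
$\nu$ chosen so that $s=t=h=1$. Replace the constant repair time by an Erlang variable with
the same mean and $k$ phases. The working state and the phases form a Markov chain with
$k+1$ states. By (\ref{eq:series}) and dominated convergence, its availability tends
pointwise to that of the extremal model as $k\to\infty$.
\end{proof}

%--------------------------------------------------------------------
\section{Remarks on the bounds}
%--------------------------------------------------------------------
We close by comparing (\ref{eq:main}) with what was available before. For exponential
repairs with rate $\eta$ one has $f(s,t)=(\eta/\nu)\,q(s)q(t)$ and $p(t)>\eta/(\eta+\nu)$.
The supremum of $f(t,t)$ under the constraint $p(t)=z$ is then $z(1-z)$. Table 1 lists this
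value together with the exact maximum $\varphi(z)$ over all repair laws and the bound $1-z$
given by (\ref{eq:kingman}).

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|ccccc|}
\hline
$z$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\hline
exponential repairs & 0.0900 & 0.2100 & 0.2500 & 0.2100 & 0.0900\\
arbitrary repairs & 0.3679 & 0.3679 & 0.3466 & 0.2497 & 0.0948\\
Kingman's bound & 0.9000 & 0.7000 & 0.5000 & 0.3000 & 0.1000\\
\hline
\end{tabular}
\caption{Suprema of $p(2t)-p(t)^2$ given $p(t)=z$, and the classical upper bound.}
\end{center}
\end{table}

Inequality (\ref{eq:main}) is strictly stronger than (\ref{eq:kingman}) and
(\ref{eq:davidson}) taken together. For instance, if $p(s)=0.1$ and $p(t)=0.6$, those two
bound $p(s+t)$ by $0.460$ and $0.407$ respectively, whereas the exact maximum is
$0.06+\varphi(0.6)\simeq0.366$.
\par
Some lower bound on $p(h)$ is needed in Theorem \ref{th:all}. If $z<1/e$, Theorem
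\ref{th:two} provides a model with $p(h)=z$ and $P\{D\ge2\}=1-z-1/e<\xi_2(z)$. The threshold
$1/e$ is therefore exact for $n=2$. For $n\ge3$ we have not settled the range
$1/e\le p(h)<0.7$, nor the case of unequally spaced inspections.

%--------------------------------------------------------------------
\end{document}
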